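# A Staircase Threshold for Exact Inference by Semidefinite Programming in Dense Latent Models with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke and Honorio studied a semidefinite program (SDP) for recovering $k$ equal clusters among $n$ entities whose affinities depend on latent variables in an arbitrary domain. They stated that it succeeds once $(p-q)^2=\Omega(k^2\log n/n)$. We determine how far this condition can be improved. We consider dense models ($q$ fixed) in which every entity has mean affinity $p$ to its own cluster and $q$ to each other cluster. We measure latent dependence by the operator norm $\tau$ of the centered homophily function.

Let $\tau\le n^{-\alpha}$ with $\alpha>1/2$, and let $\log n\ll k\le n^{\eta}$ for a small $\eta=\eta(\alpha)>0$. Away from its jump points, the worst-case threshold of the SDP is the step function
$$p-q=\frac{L}{\sqrt{L-1}}\cdot k\sqrt{\frac{q(1-q)}{n}},\qquad L=\max\left\{2,\left\lfloor\frac{2\alpha}{2\alpha-1}\right\rfloor\right\}.$$
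In particular, latent dependence begins to cost at $\tau=n^{-3/4}$. For all $0<\tau\le n^{-1/3}$ and $\log n\ll k\le n^{1/20}$ we find the threshold up to constants. In this range the rate $k^2\log n/n$ is valid exactly when $\tau=O(\sqrt{\log n/n})$, and it is optimal at $\tau=\sqrt{\log n/n}$. The main tool is a bound with the optimal constant on the spectral norm of latent noise, valid in any domain.

## 1 Introduction

Latent variable models describe networks in which the affinity of two entities depends on hidden features as well as on group membership [10]. Affinities that share an entity are then dependent, so tools built for the stochastic block model (SBM) do not apply directly. The task of *exact inference* is to recover every group label from the affinities alone.

Ke and Honorio [12] asked whether this can be done with no knowledge of the latent domain. Their Theorem 1 states that an SDP of Amini and Levina [3] succeeds in every latent model with $(p-q)^2=\Omega(k^2\log n/n)$. Here $p$ and $q$ are the mean affinities within and across clusters. Some further hypothesis is needed. Their proof treats the noise $W-\mathbb EW$ as centered *given* the latent variables, which holds only if the homophily function is constant on each pair of clusters. This leaves open both the right hypothesis and the right rate.

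In this paper we answer both questions for dense, degree-regular models with many clusters, in terms of one parameter $\tau$. The answer comes from balls and bins. A homophily function whose centered operator norm is $\tau$ can have latent points of probability about $\tau^2$, and entities that draw the same point can have nearly identical rows. A group of $L\ge3$ such entities creates an outlying eigenvalue, and enough groups defeat the SDP. For $\tau\le n^{-\alpha}$ with $\alpha>1/2$, we prove that no structure in any domain has a larger effect. Since $L$ is an integer, the threshold is a staircase (Table 1).

For the dense SBM, convex relaxations succeed at the rate $(k^2+k\log n)/n$ [5]. Guo, Fang and Lu [9] recently found the sharp tightness boundary of the present SDP in the sparse SBM with $k\asymp\log n$. These results assume independent edges.

For independent entries, the norm of the noise is $(2+o(1))\sigma\sqrt n$ [8]. Sharp constants are also known for certain inner-product kernels [6]. For general kernels and random submatrices, the bounds of Rudelson and Vershynin [16], Liu et al. [13], Kaushik et al. [11], and Fernandez and Zhu [7] carry logarithmic factors. The closest is [11], whose upper and lower bounds involve the same Gram matrix as our proof and differ by logarithmic factors. The function $L/\sqrt{L-1}$ is known from high-degree vertices in sparse Erdős–Rényi graphs [2, 17]. Here it arises in dense graphs with concentrated degrees.

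**Summary of our contributions.** For dense regular models we prove the following.

- We bound the spectral norm of latent noise for $\tau=O(n^{-\alpha})$, $\alpha>1/2$, with a constant that is optimal away from the jump points (Theorem 1).
- We construct a latent model on which the SDP fails up to the matching threshold, for $\log n\ll k\le n^{\eta(\alpha)}$ (Theorem 2).
- We find the order of the threshold for $0<\tau\le n^{-1/3}$ and $\log n\ll k\le n^{1/20}$. This shows when the condition of [12] is true, and when it is tight (Theorem 3).

| Latent dependence $\tau$ | Worst-case threshold for $(p-q)\sqrt n\,/\,\big(k\sqrt{q(1-q)}\big)$ |
|---|---|
| $n^{-\alpha}$, $\alpha>3/4$ | $2$ |
| $n^{-\alpha}$, $2/3<\alpha<3/4$ | $3/\sqrt2$ |
| $n^{-\alpha}$, $5/8<\alpha<2/3$ | $4/\sqrt3$ |
| $n^{-1/2}$ | $\Theta(\sqrt{\log n/\log\log n})$ |
| $\sqrt{\log n/n}$ | $\Theta(\sqrt{\log n})$, the rate in [12] |
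| $\sqrt{\log n/n}\ll\tau\le n^{-1/3}$ | $\Theta(\tau\sqrt n)$ |

*Table 1: Thresholds for exactness of the SDP, for fixed $q$ and $\log n\ll k\le n^\eta$.*

## 2 Preliminaries

We use the model of [12], with its conditional independence made explicit.

**Definition 1 (Latent model).** The entities $[n]$ are split into clusters $S_1,\dots,S_k$ of size $m=n/k$. Each $i\in S_a$ independently draws $x_i\sim P_a$ from an arbitrary domain $\mathcal X$. The observed matrix $W\in[0,1]^{n\times n}$ is symmetric with zero diagonal. Given the latent variables, its entries above the diagonal are independent. The law of $W_{ij}$ is a symmetric function of $(x_i,x_j)$ with mean $f(x_i,x_j)$. In a *graph model* the entries are Bernoulli.

**Definition 2 (Regularity and latent dependence).** Let $p_{ab}=p$ if $a=b$, and $p_{ab}=q$ otherwise. The model is *regular* if $\int f(x,y)\,dP_b(y)=p_{ab}$ for all $a,b$ and $P_a$-almost every $x$. Give $[k]\times\mathcal X$ the law $\mu$ under which $a$ is uniform and $x\sim P_a$. The *latent dependence* is the norm on $L^2(\mu)$ of the integral operator with kernel
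$$h((a,x),(b,y))=f(x,y)-p_{ab}.$$
We write $\mathcal L(\tau)$ for the regular models with latent dependence at most $\tau$.

**Remark.** Regularity gives the degree concentration that [12] uses. The SBM has $\tau=0$. Neither condition restricts the domain, its dimension, or the smoothness of $f$.

### 2.1 Notations

"With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$. We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\lesssim$ for an inequality up to a constant. The principal submatrix of $A$ on $U$ is $A_U$, and $\mathbf I_U$ is the coordinate projection onto $U$.

Let $Y^*$ be the $0/1$ same-cluster matrix, $\Pi=\mathbf I-Y^*/m$, and $\bar W=W-\mathbb EW$. Let $d_i(S_b)=\sum_{j\in S_b}W_{ij}$, and let $\omega$ be the largest value of $|d_i(S_b)-mp_{ab}|$ over all $a,b$ and $i\in S_a$. Define
$$L_\alpha=\left\lfloor\frac{2\alpha}{2\alpha-1}\right\rfloor,\qquad \Psi(1)=2,\qquad \Psi(L)=\frac{L}{\sqrt{L-1}}\quad(L\ge2).$$
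The *jump points* are $\alpha=3/4,\,2/3,\,5/8,\dots$, where $2\alpha/(2\alpha-1)$ is an integer at least $3$. Finally, let
$$\ell_n(x)=1+x+\frac{\log n}{\log(2+(\log n)/x)}.$$
This is the order of the maximum load when $n$ balls are thrown into bins of mean load $x$ [15].

### 2.2 Concentration Inequalities for Latent Matrices

**Definition 3 (Latent matrix).** A symmetric $n\times n$ matrix $B$ with zero diagonal is *$(\beta,\sigma,\tau)$-latent* if there are i.i.d. variables $x_i\sim\mu$ with the following properties.

- Given these variables, the entries above the diagonal are independent, and the law of $B_{ij}$ is a symmetric function of $(x_i,x_j)$.
- $|B_{ij}|\le\beta$ and $\mathbb E[B_{ij}^2\mid x_i]\le\sigma^2$.
- The operator $T$ with kernel $h(x,y)=\mathbb E[B_{ij}\mid x_i=x,x_j=y]$ has norm at most $\tau$ on $L^2(\mu)$.

The first two lemmas are variants of standard estimates [7, 11, 16, 18].

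**Lemma 1 (Gram Matrices).** *Consider at most $n$ independent random vectors $v_i$ in a separable Hilbert space, with $\|v_i\|^2\le R$ and $\|\sum_i\mathbb E\,v_i\otimes v_i\|\le\nu$. With probability at least $1-n^{-3}$,*
$$\Big\|\sum_i v_i\otimes v_i\Big\|\le16R\,\ell_n(\nu/R)\lesssim\nu+R\log n.$$

**Lemma 2 (Coarse Bound).** *A $(\beta,\sigma,\tau)$-latent matrix satisfies $\|B\|\lesssim n\tau+\sigma\sqrt{n\log n}+\beta\log n$ w.h.p., with an absolute constant.*

The next lemma is the source of the sharp constant. It concerns a nonsymmetric matrix, whose spectral radius is insensitive to repeated rows.

**Lemma 3 (Spectral Radius).** *Let $n\le N\le n^2$, $\rho=n/N$ and $w=\log n$. Fix a symmetric $N\times N$ matrix $M$ with zero diagonal, and weights $w_i\in[1,w]$, such that*
$$|M_{ij}|\le w,\qquad \max_i\sum_jM_{ij}^2w_j^2\le N,\qquad \|M\|\le Nn^{-1/6}.$$
*Let $\xi_i$ be i.i.d. Bernoulli$(\rho)$, and $\Xi=\operatorname{diag}(w_i(\xi_i-\rho))$. For large $n$, with probability at least $1-1/n$, the spectral radius of $M\Xi$ is at most $(1+O(1/\log n))\sqrt n$.*

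**Theorem 1.** *Fix $\beta,\sigma>0$, and let $B$ be $(\beta,\sigma,\tau)$-latent.*

*(a) If $\tau=O(n^{-\alpha})$ for a fixed $\alpha>1/2$, then $\|B\|\le(\Psi(L_\alpha)+o(1))\,\sigma\sqrt n$ w.h.p.*

*(b) For every $\tau$, $\|B\|\lesssim\sqrt{n\,\ell_n(n\tau^2)}$ w.h.p., with a constant depending on $\beta$ and $\sigma$.*

## 3 Sharp Threshold for Semidefinite Programming

The program of [3, 12] is
$$\text{maximize }\langle W,Y\rangle\quad\text{subject to}\quad Y_{ii}=1,\quad Y1_n=m1_n,\quad Y\succeq0,\quad Y_{ij}\ge0.\tag{1}$$
It *achieves exact inference* if $Y^*$ is its unique optimum.

**Overview of the proof.** When $k\gg\log n$, degree fluctuations are negligible, and (1) succeeds once $m(p-q)$ exceeds $\|\bar W\|$. Theorem 1 then gives the upper bound. A large eigenvalue does not by itself prove failure, because the nonnegativity constraints can block a low-rank perturbation of $Y^*$. We therefore build a model with many independent outlying eigenvectors. Summing their projections makes the entries across clusters small enough to give a feasible improving direction.

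### 3.1 Deterministic Conditions

The first lemma is a primal form of the certificate in [1, 3, 12].

**Lemma 4 (Success).** *If $m(p-q)>\|\bar W\|+6\omega$, then (1) achieves exact inference.*

**Lemma 5 (Failure).** *Let $V=\Pi V\Pi$ be symmetric and positive definite on the range of $\Pi$. Assume that $\operatorname{tr}V_{S_a}$ does not depend on $a$, and that*
$$V_{ij}\ge-\frac{V_{ii}+V_{jj}}{2(k-1)}\quad\text{whenever $i$ and $j$ are in different clusters.}$$
*If $\langle W,V\rangle>(m(p-q)+2\omega)\operatorname{tr}V$, then $Y^*$ is not optimal for (1).*

### 3.2 An Extremal Latent Model

**Definition 4 (Items and baskets).** Fix $q\in(0,1)$. Let $c=\min\{q,1-q\}$ and $Q=\lfloor1/(k\tau^2\log n)\rfloor$. An entity of cluster $a$ draws

- the *item* $(a,t)$ with probability $k\tau^2$, for each $t\in[Q]$;
- the *balancer* $(a,*)$ with probability $k\tau^2Q/c$;
- otherwise a *basket* $(a,\psi)$, where $\psi\in\{0,1\}^{[k]\times[Q]}$ has i.i.d. Bernoulli$(q)$ coordinates.

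Within a cluster, $f=p$. For $a\ne b$, set
$$f((a,t),(b,\psi))=\psi_{a,t},\qquad f((a,*),(b,\psi))=q-\frac cQ\sum_t(\psi_{a,t}-q),$$
and extend symmetrically. On all remaining pairs, $f=q$. Affinities are Bernoulli.

**Lemma 6 (Validity).** *If $n$ is large and $Q\ge1$, this is a graph model in $\mathcal L(\tau)$.*

Below, $\sigma^2=q(1-q)$, and $\int$ denotes integration against the semicircle law on $[-2,2]$. Polynomial test vectors have been used for SDP lower bounds in [9, 14].

**Lemma 7 (Repeated Items).** *Fix $\eta\in(0,1/20]$, and let $\log n\ll k\le n^\eta$, $0<\tau\le n^{-1/3}$ and $1\le L\le n^{1/3}$. Assume that in Definition 4, w.h.p., every cluster has $s=\lceil n^{2\eta}\rceil$ items that are each drawn at least $L$ times. Fix $\delta\in(0,1)$, a real $\zeta\neq0$ and a polynomial $\varphi$ with $\zeta^2+\int\varphi^2=1$. Put*
$$\lambda=2\zeta\sqrt L\int\varphi+\int x\varphi^2 .$$
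*If $\lambda=\Omega(\sqrt L)$ and $0\le m(p-q)\le(1-\delta)\lambda\sigma\sqrt n$, then w.h.p. $Y^*$ is not optimal for (1).*

### 3.3 Statistical Conditions

**Theorem 2.** *Fix $q,\delta\in(0,1)$ and $\alpha>1/2$, and let $k\gg\log n$. Put*
$$\varepsilon^*=\Psi(L_\alpha)\,k\sqrt{q(1-q)/n}.$$

*(a) If $p-q\ge(1+\delta)\varepsilon^*$, then (1) achieves exact inference w.h.p. in every model of $\mathcal L(n^{-\alpha})$.*

*(b) If $\alpha$ is not a jump point, there is $\eta=\eta(\alpha)>0$ with the following property. If $k\le n^\eta$ and $0\le p-q\le(1-\delta)\varepsilon^*$, then in some graph model of $\mathcal L(n^{-\alpha})$, w.h.p. $Y^*$ is not optimal for (1).*

**Remark.** Away from the jump points, the constant $\Psi(L_\alpha)$ in Theorem 1(a) is optimal. A smaller constant would improve part (a) above and contradict part (b).

## 4 Additional Analysis

For stronger latent dependence we obtain the threshold up to constants.

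**Theorem 3.** *Let $\ell=\ell_n(n\tau^2)$.*

*(a) There is an absolute constant $C$ such that, for any $k\ge2$, if $p>q$ and $(p-q)^2\ge C(k^2\ell+k\log n)/n$, then (1) achieves exact inference w.h.p. in every model of $\mathcal L(\tau)$.*

*(b) Fix $q\in(0,1)$, and let $\log n\ll k\le n^{1/20}$ and $0<\tau\le n^{-1/3}$. There is $c_q>0$ such that, if $p\ge q$ and $(p-q)^2\le c_qk^2\ell/n$, then in some graph model of $\mathcal L(\tau)$, w.h.p. $Y^*$ is not optimal for (1).*

**Remark.** We have $\ell=O(\log n)$ exactly when $\tau=O(\sqrt{\log n/n})$. Under that hypothesis, part (a) proves the condition of [12] for regular models. When $n\tau^2/\log n\to\infty$, part (b) gives counterexamples to it. At $\tau=\sqrt{\log n/n}$, neither its factor $k^2$ nor its factor $\log n$ can be improved.

**Remark.** Our lower bounds concern exactness of (1), not arbitrary algorithms. We do not determine the constant at the jump points or for $\alpha\le1/2$. The sharp results assume that $q$ is fixed.

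## A Proofs of the Concentration Inequalities

**Proof of Lemma 1.** Scale so that $R=1$. By finite-rank approximation, we may assume finite dimension. Let $A=\sum_iv_i\otimes v_i$. For $s>0$, the matrix Chernoff argument [18, Chapters 5 and 7] gives
$$\mathbb E\operatorname{tr}e^{sA}\le\operatorname{tr}\exp((e^s-1)\mathbb EA).$$
Subtract $\operatorname{tr}\mathbf I$, and use $e^x-1\le xe^x$ and $\operatorname{tr}\mathbb EA\le n$. For $t>\max\{1,\nu\}$ and $e^s=t/\nu$, Markov's inequality yields
$$\mathbb P\{\|A\|>t\}\le\frac{n(e^s-1)e^{t}}{e^{st}-1}\le ne^t(\nu/t)^{t-1}.$$
Put $y=(\log n)/\nu$ and $t=16\ell_n(\nu)$. Since $1+y/\log(2+y)\ge\frac12\sqrt{2+y}$, we have $\log(t/\nu)\ge2+\frac12\log(2+y)$. Hence
$$(t-1)\log(t/\nu)-t\ge\tfrac t4\log(2+y)\ge4\log n.\qquad\square$$

For a latent matrix, define
$$c(x,y)=\int h(x,z)h(y,z)\,d\mu(z),\qquad G=(c(x_i,x_j))_{i,j}.$$
Thus $G$ is the Gram matrix of the vectors $h(x_i,\cdot)$. These have squared norm at most $\sigma^2$ and second moment $T^2$. In particular,
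$$|c(x,y)|\le\sigma^2,\qquad \int c(x,y)^2\,d\mu(y)=\|Th(x,\cdot)\|^2\le\sigma^2\tau^2.\tag{2}$$
Fix a set $U$ of indices. Given $(x_i)_{i\in U}$, the columns $(B_{ij})_{i\in U}$ with $j\notin U$ are independent. Their second moment matrix $C_U$ agrees with $G_U$ off the diagonal and has diagonal entries at most $\sigma^2$. So $C_U\preceq G_U+\sigma^2\mathbf I$.

**Proof of Lemma 2.** Fix $U$. Each of the following three estimates fails with probability $O(n^{-3})$.

First, Lemma 1 gives $\|C_U\|\lesssim n\tau^2+\sigma^2\log n$. Second, Bernstein's inequality given $x_j$ shows that all columns have squared norm at most some $R\lesssim n\sigma^2+\beta^2\log n$. Replace any longer column by zero. This preserves independence and decreases second moments. Third, Lemma 1 applied to the columns gives
$$\|\mathbf I_UB\mathbf I_{U^c}\|^2\lesssim n\|C_U\|+R\log n\lesssim n^2\tau^2+n\sigma^2\log n+\beta^2\log^2n.$$
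Now $B$ is four times the average of $\mathbf I_UB\mathbf I_{U^c}$ over all subsets $U$. By Markov's inequality, w.h.p. the bound fails for at most a $1/n$ fraction of them. These contribute at most $4\beta$ to the norm. $\square$

**Proof of Lemma 3.** Let $r=\lceil\log^2n\rceil$. We show that
$$\mathbb E\|M(\Xi M)^r\|_F^2\le N^2n^{r+1}.\tag{3}$$
By Markov's inequality, this gives $\|(M\Xi)^{r+1}\|\le wNn^{(r+2)/2}$ with probability at least $1-1/n$. Taking the $(r+1)$-th root proves the lemma.

*Expansion.* The left side of (3) is a sum over closed walks of length $2r+2$. Two opposite positions, the *terminals*, carry no factor of $\Xi$. Each of the other $2r$ positions carries one factor.

Expand the expectation in cumulants. Let $\kappa_a$ be the $a$-th cumulant of $\xi_i-\rho$. Then $\kappa_1=0$ and $0\le\kappa_2\le\rho$. Also $|\kappa_a|\le\rho a^a$, since an $a$-set has at most $a^a$ ordered partitions. By independence, the left side of (3) equals
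$$N^2\sum_\pi t(\pi)\prod_{b\in\pi}N\kappa_{|b|},$$
where $\pi$ ranges over partitions of the $2r$ positions into blocks of size at least two.

To define $t(\pi)$, identify the positions in each block. This turns the walk into a connected multigraph, in which terminals have degree $2$ and a block $b$ has degree $2|b|$. Give its vertices independent uniform labels in $[N]$. Then $t(\pi)$ is the mean of the product of $M$ over the edges and of $w_{\mathrm{label}(b)}^{|b|}$ over the blocks. We may assume that there are no loops, since $M_{ii}=0$.

Call a block *plain* if it has size two and has exactly two neighbors, each joined to it by a double edge. Let $u$ be the number of positions in non-plain blocks. Let $u_3$ be the number in *large* blocks, those of size at least three. There are at most $r-u_3/6$ blocks, so
$$\prod_b|N\kappa_{|b|}|\le n^{r-u_3/6}(2r)^u.\tag{4}$$

*Counting partitions.* By connectivity, the plain blocks induce disjoint paths of double edges. Each path is attached to the rest of the graph by four edges. It is therefore covered by exactly two *arcs*, meaning maximal runs of plain positions in the walk.

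At a plain block, the walk either passes through on both visits or turns back on both. A path has at most one turning block, since two would trap part of the walk between them. So its two arcs are glued in one of three ways: in parallel, in antiparallel, or each folded in half with the midpoints identified.

Thus $\pi$ is determined by the non-plain positions, their partition, and a pairing of at most $u+2$ arcs with one of three gluings for each pair. The number of $\pi$ with a given $u$ is at most
$$(2r)^{2u}(12r)^{u+2}.\tag{5}$$

*Bounding $t(\pi)$.* At most $2u_3+4$ blocks are adjacent to a terminal or a large block. Consider any other non-plain block of size two. Its four edges cannot all go to one block of size two, by connectivity. So it has an edge of multiplicity one to another non-plain block of size two.

There are consequently at least $\frac12\big(\frac{u-u_3}2-2u_3-4\big)$ such edges. Choose an induced matching among them greedily. Each choice excludes at most $32$ candidates, so the size $\nu$ of the matching satisfies
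$$u_3+\nu\ge(u-8)/128 .$$

Fix the labels outside the matching. The mean over the remaining labels factors over the matching edges. Each factor has the form $N^{-2}\sum_{x,y}g(x)M_{xy}g'(y)$, which is at most $n^{-1/6}\|g\|_\infty\|g'\|_\infty$ in absolute value.

Now bound by $w$ every other edge that touches a terminal or a non-plain block. There are at most $2u+4$ of these. Also bound by $w$ each of the $u$ non-plain weights. What remains is a product over at most $(u+2)/2$ plain paths. Averaging along a path from one end, and using $N^{-1}\sum_jM_{ij}^2w_j^2\le1$, bounds its contribution by $w^2$. Hence
$$|t(\pi)|\le n^{-\nu/6}w^{4u+6}.\tag{6}$$

By (4)–(6), the left side of (3) is at most
$$N^2n^r\sum_{u\ge0}(12rw)^{4u+6}n^{-(u-8)/768}.$$
The series is geometric with ratio $o(1)$, and its sum is at most $n$ for large $n$. $\square$

**Proof of Theorem 1.** Scale so that $\sigma=1$. We may assume $\tau\le n^{-1/3}$, since otherwise Lemma 2 gives (b).

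Fix a small $\gamma\in(0,1/10]$, to be specified in part (a). Draw a *pool*: a latent matrix $M$ from the same model, of size $N=\lceil n^{1+\gamma}\rceil$. Independently draw $\xi_i\sim\mathrm{Bernoulli}(\rho)$ with $\rho=n/N$, and put $U=\{i:\xi_i=1\}$. It suffices to bound $\|M_U\|$. Indeed, if we run the argument with $n+n^{2/3}$ in place of $n$, then w.h.p. $M_U$ contains a copy of $B$.

All estimates below hold w.h.p. We have $|U|\le2n$. Hoeffding's inequality gives $\max_i\sum_jM_{ij}^2\le(1+o(1))N$, and Lemma 2 gives
$$\theta:=\sqrt n\,\|M\|/N\lesssim\sqrt n\,\tau+n^{-\gamma/3}.$$

*Step 1: a quadratic form inequality.* This step plays the role of the Ihara–Bass formula in [2, 4]. Let $K\subseteq[N]$ depend only on the pool and satisfy $|K|\le Nn^{-\gamma}$. Let $w_i=\log n$ on $K$, and $w_i=1$ elsewhere. Put
$$D=\operatorname{diag}(w_i),\qquad A=D^{1/2}MD^{1/2}/\sqrt n,\qquad P=\mathbf I_U,\qquad\theta_1=\rho\|A\|\le\theta\max_iw_i.$$
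Given the pool, Lemma 3 applies to $M$ divided by a factor $1+o(1)$. Since $A(P-\rho\mathbf I)$ is similar to $M\Xi/\sqrt n$, its spectral radius is at most $1+o(1)$.

Let $t$ exceed both this spectral radius and $\theta_1$. For every $s\ge t$, the matrices $s\mathbf I+\rho A-AP$ and $s\mathbf I+\rho A$ are invertible. Hence so is the symmetric matrix
$$\mathbf I-P(s\mathbf I+\rho A)^{-1}AP .$$
It tends to $\mathbf I$ as $s\to\infty$, so it is positive definite at $s=t$. Using
$$t(t\mathbf I+\rho A)^{-1}A=A-\rho A(t\mathbf I+\rho A)^{-1}A,$$
we obtain $PAP\preceq t\mathbf I+\rho PA^2P/(t-\theta_1)$. The same argument applies to $-A$. Conjugating by $D^{-1/2}$ gives
$$\pm\frac{M_U}{\sqrt n}\preceq tD_U^{-1}+\frac{(MDM)_U}{N(t-\theta_1)}.\tag{7}$$

*Step 2: comparison with $C_U$.* Write $(M^2)_U$ as the sum of the outer products of the columns $(M_{ij})_{i\in U}$. By Lemma 2, the columns with $j\in U$ contribute norm $\|M_U\|^2=o(N(1+n\tau^2))$.

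The other columns are conditionally independent, with second moment $C_U$ and squared norm $O(n)$. By the matrix Bernstein inequality [18], their sum deviates from its mean by $O(\sqrt{Nn\|C_U\|\log n}+n\log n)$. Therefore
$$(M^2)_U/N\preceq C_U+o(1+\|C_U\|+n\tau^2)\,\mathbf I.\tag{8}$$

*Part (b).* Take $K=\emptyset$ and $\ell=\ell_n(n\tau^2)$. Lemma 1 gives $\|C_U\|\le1+\|G_U\|\lesssim\ell$. Also $\theta_1\lesssim\sqrt\ell$. Apply (7) and (8) with $t$ a large multiple of $\sqrt\ell$.

*Part (a).* Let $L=L_\alpha$, so that $L(2\alpha-1)>1$. Choose $\gamma$ with $4\gamma<2\alpha-1$ and $2\gamma L<L(2\alpha-1)-1$. Then $\theta=O(n^{-\gamma/3})$.

Call distinct pool indices $i,j$ *linked* if $|c(x_i,x_j)|>n^{-\gamma}$. By (2), given $x_i$, this has probability at most $\tau^2n^{2\gamma}$. Let $K$ be the set of pool indices that have a link. Then
$$\mathbb E|K|\le N^2\tau^2n^{2\gamma}=o(Nn^{-\gamma}),$$
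so $K$ is admissible in Step 1.

The expected number of trees of links on $L+1$ indices of $U$ is $O(n^{L+1}(\tau^2n^{2\gamma})^L)=o(1)$. So each index of $U$ has at most $L-1$ links inside $U$. The linked entries of $G_U$ thus form a matrix that is supported on $K\times K$ and has norm at most $L-1$.

The other off-diagonal entries of $G_U$ form a latent matrix with kernel $c\,\mathbb 1\{|c|\le n^{-\gamma}\}$. By (2) and the Schur test, the removed part of $c$ has operator norm at most $\tau^2n^\gamma$. So this matrix is $(n^{-\gamma},\tau,2\tau^2n^\gamma)$-latent, and Lemma 2 shows that its norm is $o(1)$. We conclude that
$$C_U\preceq\mathbf I+(L-1)\mathbf I_{K\cap U}+o(1)\mathbf I.\tag{9}$$

Next, $MDM\preceq M^2+(\log n)M\mathbf I_KM$. Given the pool, apply Lemma 1 to the independent vectors $\xi_i(M_{ij})_{j\in K}$. It gives
$$\|(M\mathbf I_KM)_U\|\lesssim\rho\|M\|^2+|K|\log n\le N(\theta^2+n^{-\gamma}\log n)=o(N/\log n).$$
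Also $\theta_1=o(1)$. Combining this with (7)–(9), for each fixed $t>1$,
$$\pm\frac{M_U}{\sqrt n}\preceq\Big(t+\frac1t\Big)\mathbf I_{U\setminus K}+\frac Lt\,\mathbf I_{U\cap K}+o(1)\mathbf I.$$
For $L\ge3$, take $t=\sqrt{L-1}$, which makes both coefficients equal to $\Psi(L)$. For $L\le2$, let $t\downarrow1$. $\square$

## B Proofs for the Sharp Threshold

We first record two facts about a model in $\mathcal L(\tau)$.

*Degrees.* Given $x_i$, the entries $W_{ij}$ are independent, and by regularity they have means $p$ or $q$. Hoeffding's inequality gives
$$\omega=O(\sqrt{m\log n})\quad\text{w.h.p.}\tag{10}$$
This is $o(\sqrt n)$ when $k\gg\log n$.

*Embedding.* Suppose $k=O(\sqrt n)$. Among $\lceil n+n/\log n\rceil$ i.i.d. draws from $\mu$, w.h.p. each label occurs at least $m$ times. Keeping the first $m$ of each label realizes $\bar W$ as a principal submatrix of a latent matrix of size $(1+o(1))n$. A $[0,1]$-valued variable with mean $q$ has variance at most $q(1-q)$. So this matrix is $\big(1,\sqrt{q(1-q)+1/k},\tau\big)$-latent.

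**Proof of Lemma 4.** A feasible $Y$ has entries in $[0,1]$ that sum to $nm$. Let $\nu$ be the sum of its entries across clusters. This also equals the sum of $1-Y_{ij}$ within clusters, so $\nu=0$ only if $Y=Y^*$.

For $i\in S_a$ and $j\in S_b$, the $(i,j)$ entry of $W-\Pi W\Pi$ is $d_i(S_b)/m+d_j(S_a)/m$ minus the average of $W$ on $S_a\times S_b$. It is within $3\omega/m$ of $p_{ab}$. Hence
$$\langle W-\Pi W\Pi,Y^*-Y\rangle\ge(p-q-6\omega/m)\nu.$$
Moreover $\Pi Y^*=0$, $\operatorname{tr}(\Pi Y)=\nu/m$, and $\Pi W\Pi=\Pi\bar W\Pi-p\Pi\preceq\|\bar W\|\Pi$. Therefore
$$\langle W,Y^*-Y\rangle\ge\big(m(p-q)-6\omega-\|\bar W\|\big)\nu/m.\qquad\square$$

**Proof of Lemma 5.** Define
$$\Delta_{ij}=\begin{cases}V_{ij}-\frac12(V_{ii}+V_{jj})&\text{within a cluster},\\[2pt] V_{ij}+\frac1{2(k-1)}(V_{ii}+V_{jj})&\text{across clusters}.\end{cases}$$
Then $\Delta$ has zero diagonal and is nonnegative across clusters. Its rows sum to zero, because $V1_n=0$ and the cluster traces are equal. Also $\Pi\Delta\Pi=V$.

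The matrix $Y^*$ vanishes on the range of $\Pi$ and is positive definite on its orthogonal complement. A Schur complement then shows that $Y^*+t\Delta\succeq0$ for small $t>0$. So $Y^*+t\Delta$ is feasible for small $t>0$. Finally,
$$\langle W,\Delta\rangle=\langle W,V\rangle-\sum_a\sum_{i\in S_a}V_{ii}\Big(d_i(S_a)-\frac1{k-1}\sum_{b\ne a}d_i(S_b)\Big)>0,$$
since each bracket is at most $m(p-q)+2\omega$. $\square$

**Proof of Lemma 6.** Items and the balancer have total probability $O(1/\log n)$, and the choice of $c$ keeps $f$ in $[0,1]$. Items and balancers are regular because $\mathbb E\psi_{a,t}=q$. For a basket, the contribution of the items of another cluster to $f-q$ cancels that of its balancer.

The kernel $h$ vanishes except between baskets and non-baskets. So it suffices to bound $T$ on functions $u$ supported on non-baskets. Under $\mu$, an item has mass $\tau^2$ and a balancer has mass $\tau^2Q/c\ge\tau^2Q$. We have
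$$(Tu)(b,\psi)=\tau^2\sum_{a\ne b}\sum_t(u_{a,t}-u_{a,*})(\psi_{a,t}-q).$$
Hence $\|Tu\|^2\le\frac14\tau^4\sum_{a,t}(u_{a,t}-u_{a,*})^2\le\frac12\tau^2\|u\|^2$. $\square$

**Proof of Lemma 7.** All estimates below hold w.h.p., uniformly over their indices.

*Step 1: independent matrices and vectors.* Condition on which entities draw baskets, and on the latent values of the others. The set $\mathcal B$ of entities with baskets has size $n_0=(1-o(1))n$. In each cluster choose $s$ groups, each consisting of $L$ entities with a common item, using a different item for each group. There are $g=ks\ge k^2n^\eta$ groups in total.

For a group $G$ with item $(a,t)$, set $e_G=1_G/\sqrt L$ and
$$z_G(j)=\frac{\psi^{(j)}_{a,t}-q}{\sigma\sqrt{n_0}}\qquad(j\in\mathcal B),$$
where $\psi^{(j)}$ is the basket of $j$. Define a matrix $H$ on $\mathcal B$ by $H_{ij}=(W_{ij}-q)/(\sigma\sqrt{n_0})$ across clusters. Within clusters use auxiliary independent entries of the same law, and put zeros on the diagonal.

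Then $H$ is a Wigner matrix with bounded i.i.d. entries. The vectors $z_G$ have i.i.d. entries, and are independent of one another and of $H$. We extend all of these by zero outside $\mathcal B$.

We use a standard consequence of the local semicircle law [19] and Cauchy's formula. W.h.p. $\|H\|\le3$, and for each fixed polynomial $\phi$,
$$\max_{i,j\in\mathcal B}\Big|\phi(H)_{ij}-\delta_{ij}\int\phi\Big|\le n^{-1/3}.\tag{11}$$

*Step 2: test vectors.* Let $y_G=\varphi(H)z_G$. Condition on $H$ as well. The Hanson–Wright inequality and (11) give
$$\|y_G\|^2=\int\varphi^2+o(1),\qquad z_G^\top y_G=\int\varphi+o(1),\qquad y_G^\top Hy_G=\int x\varphi^2+o(1).$$
Hoeffding's inequality bounds each entry of $y_G$ by $\log n/\sqrt n$, and its mean on each cluster by $\log n/\sqrt{nm}$.

The within-cluster parts of $\bar W$ and $\sqrt n\,H$ have independent entries. By matrix Bernstein, their norms are $O(\sqrt{m\log n})=o(\sqrt n)$. The restriction of $z_G$ to one cluster has norm $o(1)$. For $i\in G$ and $j\in\mathcal B$ in another cluster, $\bar W_{ij}=\sigma\sqrt{n_0}\,z_G(j)$. It follows that
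$$(\zeta e_G+y_G)^\top\bar W(\zeta e_G+y_G)=\big(\lambda+o(\sqrt L)\big)\sigma\sqrt n.$$

Set $\tilde e_G=\Pi e_G$, $\tilde y_G=\Pi y_G$ and $v_G=\zeta\tilde e_G+\tilde y_G$. The projection moves $\zeta e_G+y_G$ by at most $\sqrt{L/m}+\sqrt{k/n}\log n=O(n^{-3/10})$. By Lemma 2 and the embedding, $\|\bar W\|=O(n^{2/3})$. So $V_0=\sum_Gv_Gv_G^\top$ satisfies
$$\langle\bar W,V_0\rangle=(1+o(1))\,g\lambda\sigma\sqrt n.\tag{12}$$

*Step 3: entries of $V_0$.* Let $\chi_i=1$ if $i$ belongs to a group, and $\chi_i=0$ otherwise. We treat the three kinds of terms in $V_0$ separately.

The matrix $\sum_G\tilde e_G\tilde e_G^\top$ vanishes across clusters, and its trace on each cluster is at most $s$.

For the mixed terms, use $|\tilde y_G(j)|\le2\log n/\sqrt n$, $s/m=g/n$ and $k\sqrt{L/n}\log n\to0$. These give
$$\Big|\sum_G\tilde e_G(i)\tilde y_G(j)\Big|\le\frac{2\log n}{\sqrt n}\Big(\frac{\chi_i}{\sqrt L}+\frac{s\sqrt L}m\Big)=o\Big(\frac{\chi_i}{Lk}+\frac g{nk}\Big).$$
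Summing over $i=j$ in one cluster gives $o(s)$.

The products $\tilde y_G(i)\tilde y_G(j)$ are independent over $G$ and subexponential with scale $O(1/n)$. Bernstein's inequality gives
$$\sum_G\tilde y_G(i)\tilde y_G(j)=\frac g{n_0}\big(\Pi\varphi(H)^2\Pi\big)_{ij}+O\Big(\frac{\sqrt g\log n}n\Big).$$
By (11), $\Pi\varphi(H)^2\Pi$ differs entrywise by $O(n^{-1/3})$ from $(\int\varphi^2)\,\Pi\mathbf I_{\mathcal B}\Pi$. The latter vanishes across clusters and has diagonal at most $\int\varphi^2$. Since $g\ge k^2n^\eta$, the sum is $o(g/(nk))$ across clusters. On the diagonal it is at most $(\int\varphi^2+o(1))g/n$.

Altogether, $\operatorname{tr}(V_0)_{S_a}\le(1+o(1))s$, and across clusters
$$|(V_0)_{ij}|=o\Big(\frac{\chi_i+\chi_j}{Lk}+\frac g{nk}\Big).\tag{13}$$
If $i\in G$, then also $(V_0)_{ii}\ge v_G(i)^2\ge\zeta^2/(2L)$.

*Step 4: the improving direction.* Let $\Pi_a$ be the block of $\Pi$ on $S_a$. Choose $c_a$ so that $V=V_0+\sum_ac_a\Pi_a$ has trace $(1+\delta/2)s$ on every cluster. Then $\delta s/(4m)\le c_a\le2s/m$. So $V$ is positive definite on the range of $\Pi$, and
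$$V_{ii}\ge\frac{\zeta^2\chi_i}{2L}+\frac{\delta g}{8n}.$$
By (13), $V$ satisfies the entrywise condition of Lemma 5.

We have $\langle\mathbb EW,V\rangle=-p\operatorname{tr}V$. Also $\langle\bar W,\Pi_a\rangle=-1_{S_a}^\top\bar W1_{S_a}/m=o(\sqrt n)$. Thus (12) gives
$$\langle W,V\rangle=(1+o(1))\,g\lambda\sigma\sqrt n.$$
On the other hand, by (10),
$$(m(p-q)+2\omega)\operatorname{tr}V\le(1-\delta+o(1))(1+\delta/2)\,g\lambda\sigma\sqrt n .$$
This is smaller, so Lemma 5 applies. $\square$

**Proof of Theorem 2.** (a) Since $p-q\le1$, we have $k=O(\sqrt n)$. The embedding and Theorem 1(a) give
$$\|\bar W\|\le(\Psi(L_\alpha)+o(1))\sqrt{q(1-q)n}.$$
Now apply Lemma 4 and (10).

(b) Use Definition 4 with $\tau=n^{-\alpha}$. Take $L=1$ if $\alpha>3/4$, and $L=L_\alpha\ge3$ otherwise. In both cases $\Psi(L)=\Psi(L_\alpha)$. Because $\alpha$ is not a jump point,
$$\epsilon:=1-(2\alpha-1)(L-1)>0.$$
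Put $\eta=\min\{\epsilon/5,1/20\}$.

The expected number of items of a given cluster that are drawn at least $L$ times is of order
$$Q(n\tau^2)^L\asymp n^\epsilon/(k\log n)\gg n^{3\eta}.$$
These events are pairwise negatively correlated, since the counts are multinomial. Chebyshev's inequality and a union bound over the $k\le n^\eta$ clusters verify the hypothesis of Lemma 7.

It remains to choose $\zeta$ and $\varphi$. Let $\phi_r$ be the orthonormal polynomials of the semicircle law, so that $\phi_0=1$, $\phi_{-1}=0$ and $x\phi_r=\phi_{r+1}+\phi_{r-1}$. For $\varphi=\sum_ra_r\phi_r$,
$$\lambda=2\sqrt L\,\zeta a_0+2\sum_ra_ra_{r+1}.$$
For $L=1$, take $\zeta=a_0=\dots=a_r$. This gives $\lambda=2(r+1)/(r+2)$, which tends to $2$.

For $L\ge3$, put $u=(L-1)^{-1/2}$. The square-summable vector
$$(\zeta,a_0,a_1,a_2,\dots)\propto\big(1/(u\sqrt L),\,1,\,u,\,u^2,\dots\big)$$
is an eigenvector of this quadratic form, with eigenvalue $u+1/u=\Psi(L)$. Its normalized truncations give values of $\lambda$ tending to $\Psi(L)$.

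In either case, fix a choice with $\lambda\ge(1-\delta/2)\Psi(L)$, and apply Lemma 7 with $\delta/2$ in place of $\delta$. $\square$

## C Proof for the Additional Analysis

**Proof of Theorem 3.** (a) The hypothesis forces $k=O(\sqrt n)$. The embedding and Theorem 1(b), with $\beta=\sigma=1$, give $\|\bar W\|\lesssim\sqrt{n\ell}$. Now apply Lemma 4 and (10).

(b) Use Definition 4, for which $Q\ge n^{3/5}$. Let $x=n\tau^2$ and $y=(\log n)/x$, and set
$$L=\max\Big\{1,\ \lfloor x\rfloor,\ \Big\lfloor\frac{\log n}{40\log(2+y)}\Big\rfloor\Big\}.$$
Then $L\asymp\ell$ and $L\le n^{1/3}$. Let $\varpi$ be the probability that a given item is drawn at least $L$ times. The number of draws is binomial with mean $x$.

If $L\le x$, then $\varpi\ge1/2$. Otherwise
$$\varpi\ge\binom mL(k\tau^2)^L(1-k\tau^2)^m\ge\Big(\frac{x}{e^2L}\Big)^L .$$
If $L=1>x$, this gives $Q\varpi\gtrsim n/(k\log n)$. In the remaining case, $L$ equals the third term of the maximum. Then $L/x\le2+y$, and
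$$L\log(e^2L/x)\le4L\log(2+y)\le\tfrac1{10}\log n .$$
So in every case $Q\varpi\ge n^{1/2}$ for large $n$.

As in the proof of Theorem 2, the hypothesis of Lemma 7 holds with $\eta=1/20$. Take $\zeta=1/\sqrt2$ and the constant polynomial $\varphi=1/\sqrt2$, so that $\lambda=\sqrt L$. Lemma 7 with $\delta=1/2$ shows that w.h.p. $Y^*$ is not optimal whenever $0\le m(p-q)\le\frac12\sigma\sqrt{nL}$. This is the claim. $\square$
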